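# Posterior contraction in sparse generalized linear models beyond the square-root barrier

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a generalized linear model with a fixed design, $n$ observations and $s$ nonzero coefficients among $p$, posterior contraction of the coefficients at the minimax rate is known when $s^2\log p=o(n)$. We determine what happens when this condition fails, for every one-parameter exponential family and every smooth increasing link. The answer depends on a function $\psi$ that measures the growth of the Kullback–Leibler divergence in the linear predictor. Ordinary and fractional spike-and-slab posteriors contract in $\ell_1$ at the rate $\psi^{-1}(s^2\log p/n)$, for sparsity up to nearly linear in $n$. Up to constants and the trivial bound, no prior chosen independently of the design does better, even when the design is bounded and well conditioned and the true linear predictors are bounded. In logistic, Poisson, gamma and negative binomial regression, the best $\ell_2$-rate for such priors beyond the barrier is $\min(s^{3/2}\log p/n,1)$, although the minimax rate remains $(s\log p/n)^{1/2}$. Probit regression suffers no loss. A prior that depends on the design restores the minimax rate.

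*Some key words*: Fixed design; Fractional posterior; Generalized linear model; Link function; Lower bound; Posterior contraction rate; Sparsity.

## 1. INTRODUCTION

In sparse Gaussian regression with a well-conditioned design, spike-and-slab posteriors recover the coefficients at the rate $(s\log p/n)^{1/2}$ (Castillo et al., 2015). For generalized linear models with a fixed design, the corresponding theory usually requires that

$$\kappa_n=s^2\log p/n$$

be small. A restriction of this kind already appears in the analysis of the lasso by van de Geer (2008). It ensures that all fitted linear predictors are close to the true ones, so that the log-likelihood is nearly quadratic. It can be avoided for sub-Gaussian random designs (Negahban et al., 2012), or by constraining the linear predictors (Abramovich and Grinshtein, 2016).

On the Bayesian side, Jiang (2007) obtained rates in the Hellinger metric. Jeong and Ghosal (2021) passed from that metric to the $\ell_1$- and $\ell_2$-norms of the coefficients, for general links and for both ordinary and fractional posteriors. For bounded, well-conditioned designs their condition (8) is $\kappa_n\to0$. Atchadé (2017) has a similar requirement for logistic regression, while Guha and Pati (2021) assume a quadratic lower bound on the Kullback–Leibler divergence. Recent work on selection and normal approximation assumes $\kappa_n\to0$ or more (Lee et al., 2025; Li and Lu, 2026). These results leave open whether the barrier comes from the proofs, from the priors used, or from the estimation problem.

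We show that it comes from choosing the prior without regard to the design, and we find the resulting rate for every family and link. In logistic regression with $\kappa_n\to\infty$, the standard spike-and-slab posterior contracts in $\ell_2$ at the rate $s^{3/2}\log p/n$. As long as this rate is bounded, no design-free prior improves on its order, whether the prior is sparse or continuous and even if it is tuned with knowledge of $s$. All such posteriors therefore lose uniform consistency at $s\asymp(n/\log p)^{2/3}$, while consistent estimation is possible for nearly linear sparsity. In general, a design-free prior can attain the minimax rate beyond the barrier if and only if the Kullback–Leibler divergence grows at least quadratically in the linear predictor.

Earlier lower bounds for sparse posteriors concern particular priors (Castillo and van der Vaart, 2012; Castillo et al., 2015; Bhattacharya et al., 2016). Closer in spirit are Robins and Ritov (1997) and Ritov et al. (2014), who exhibit semiparametric problems in which procedures that ignore the design fail. Hoffmann et al. (2015) study the limits of posterior concentration in losses that are poorly matched to the likelihood. Our lower bound holds for all design-free priors in a standard regression model, on designs for which the Gaussian linear model presents no difficulty.

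## 2. SETUP AND PRIOR SPECIFICATION

### 2.1. *Notation*

The responses $Y_1,\ldots,Y_n$ are independent, and $Y_i$ has density $f_{\eta_{0i}}$, where $\eta_{0i}=X_i^{\mathrm T}\beta_0$ and

$$f_\eta(y)=\exp[y\xi(\eta)-b\{\xi(\eta)\}].$$

The exponential family is nondegenerate, and a common known dispersion is absorbed in the notation. The function $\xi$ maps $\mathbb R$ into the interior of the natural parameter space and has a continuous positive derivative. This fixed family and link are called the model. We write $\mu(\eta)$ for the mean of $f_\eta$.

The design $X\in\mathbb R^{n\times p}$ has rows $X_i^{\mathrm T}$, with $p>n$, and $\|X\|_\infty$ is its largest absolute entry. The number of nonzero entries of $\beta$ is $s_\beta$, and $s\ge\max(1,s_{\beta_0})$ is an integer. Limits are taken as $n\to\infty$, with $p,s,X,\beta_0$ and the prior depending on $n$. Put

$$G_i(\beta)=\log\{f_{\eta_{0i}}(Y_i)/f_{X_i^{\mathrm T}\beta}(Y_i)\},\qquad G(\beta)=\sum_{i=1}^nG_i(\beta).$$

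For a prior $\Pi$ and a fixed $\alpha\in(0,1]$, the posterior is $\Pi_\alpha(d\beta\mid Y)\propto e^{-\alpha G(\beta)}\Pi(d\beta)$. The ordinary posterior has $\alpha=1$. To treat two norms at once, let $d_+(\beta,\beta_0)$ and $d_-(\beta,\beta_0)$ be the larger and the smaller of

$$\|\beta-\beta_0\|_1,\qquad s^{1/2}\|\beta-\beta_0\|_2 .$$

Upper bounds are stated for $d_+$ and lower bounds for $d_-$. On this scale the usual parametric rate is $\kappa_n^{1/2}$.

Let $\mathrm{KL}(\eta,\eta')$ be the expectation of $\log(f_\eta/f_{\eta'})$ under $f_\eta$. For $t,L>0$ define

$$D(t)=\min\{\mathrm{KL}(0,t),\mathrm{KL}(0,-t)\},\qquad \psi(L)=L^2\inf_{0<t\le L}\frac{D(t)}{t^2},\tag{1}$$

and set $\psi(0)=0$. The function $D$ is continuous and increasing, and $D(t)\asymp t^2$ on bounded intervals. Since $\psi(L)=\inf_{0<\lambda\le1}D(\lambda L)/\lambda^2$, the function $\psi$ is nondecreasing. Also $\psi(L)/L^2$ is positive, bounded and nonincreasing, so $\psi$ is continuous. We put $\psi^{-1}(x)=\sup\{L:\psi(L)\le x\}$, which may be infinite.

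For a fixed $M\ge1$, let $I_0=\{i:|\eta_{0i}|\le M\}$ and

$$\phi^2(k)=\inf_{1\le s_\delta\le k}\frac{\sum_{i\in I_0}(X_i^{\mathrm T}\delta)^2}{n\|\delta\|_2^2}.$$

Thus $\phi(k)$ is the smallest scaled singular value of Jeong and Ghosal (2021), with the Fisher weights replaced by the indicator of $I_0$. The two are of the same order if $\|X\beta_0\|_\infty\le M$.

### 2.2. *Prior specification*

The upper bound uses the customary conditions on model size and prior concentration.

*Assumption* 1. For a constant $A\ge1$, $\Pi(s_\beta>k)\le Ap^{-k/A}$ for all $k\ge1$, and

$$\Pi\{\beta:\mathbb E_0G(\beta)\le As\log p,\ \operatorname{var}_0G(\beta)\le As\log p\}\ge p^{-As}.$$

No further tail or entropy condition is imposed when $\alpha=1$.

The lower bound does not use Assumption 1. We call a prior *design-free* if it is a probability measure on $\mathbb R^p$ that may depend on $n,p,s,\alpha$ and the model, but not on $X$ or $Y$.

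## 3. POSTERIOR CONTRACTION RATES

The Hellinger distance between two laws is bounded, so it does not record how large an error in a linear predictor is. Our first lemma gives a substitute that does. It says that the individual log-likelihood ratios of a sparse vector cannot cancel each other by much. All proofs are in the Appendix.

LEMMA 1 (NO CANCELLATION). *There is an absolute constant $C$ such that, for every model, design, $\beta_0$ and integer $k\ge1$, with probability at least $1-p^{-1}$,*

$$\sum_{i=1}^n\log\cosh\{G_i(\beta)/2\}\le G(\beta)/2+Ck\log p\quad\text{for all }\beta\text{ with }s_\beta\le k .$$

The proof averages each density with the true one, a device of Birgé and Massart (1993), and counts the cells of a hyperplane arrangement. Related bounds that are free of the design appear in Baraud and Chen (2024) and Chardon et al. (2026). The next lemma bounds the same sum from below.

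LEMMA 2 (GLOBAL CURVATURE). *Let $\|X\|_\infty\le M$. There are $c,C>0$, depending only on the model and $M$, such that the following holds with probability tending to one. For all $\beta$, with $u=X(\beta-\beta_0)$, and all positive $L\ge\max_{i\in I_0}|u_i|$,*

$$\sum_{i=1}^n\log\cosh\{G_i(\beta)/2\}\ge\frac{\psi(L)}{L^2}\Big\{c\sum_{i\in I_0}u_i^2-C\|\beta-\beta_0\|_1^2\log p\,\log^2n\Big\}.$$

Here we apply Maurey's empirical method one level at a time, as in the analysis of subsampled Fourier matrices by Rudelson and Vershynin (2008) and Haviv and Regev (2017). Our design is deterministic, and the signs of the residuals do the subsampling.

THEOREM 1 (RECOVERY BEYOND THE BARRIER). *Suppose that $\|X\|_\infty\le M$ and that Assumption 1 holds. Put $K=\lceil4A^2\rceil+1$ and $\phi=\phi(Ks)$, and suppose that $s\log p\,\log^2n=o(n\phi^2)$. Then, for a constant $C$ depending only on the model, $M$, $A$ and $\alpha$,*

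$$\mathbb E_0\Pi_\alpha\{d_+(\beta,\beta_0)>\psi^{-1}(C\kappa_n/\phi^2)\mid Y\}\to0 .$$

*If also $\Pi(\|X\beta\|_\infty\le M)=1$, the radius may be replaced by $C\kappa_n^{1/2}/\phi$.*

The theorem holds along every sequence satisfying its conditions, and hence uniformly. Since $\psi^{-1}(x)\asymp x^{1/2}$ for small $x$, it returns the rates of Jeong and Ghosal (2021) when $\kappa_n\to0$ and $\phi\asymp1$.

To show that the larger radius beyond the barrier is unavoidable, we restrict attention to favourable problems. Let $\mathcal C_n$ be the set of pairs $(X,\beta_0)$ such that

$$\|X\|_\infty\le3,\qquad s_{\beta_0}\le s,\qquad\|X\beta_0\|_\infty\le1,$$

and, for all $\delta\in\mathbb R^p$,

$$\frac{\|\delta\|_2}{2}-C_0\Big(\frac{\log p}n\Big)^{1/2}\|\delta\|_1\le\frac{\|X\delta\|_2}{n^{1/2}}\le2\|\delta\|_2+C_0\Big(\frac{\log p}n\Big)^{1/2}\|\delta\|_1.\tag{2}$$

Here $C_0$ is a sufficiently large absolute constant. On $\mathcal C_n$, the Fisher weights and the sparse and restricted eigenvalues of any order $o(n/\log p)$ are bounded away from zero and infinity. We work in the regime

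$$\kappa_n\to\infty,\qquad s\log p\,\log^2n=o(n),\qquad p\ge n^7,\tag{3}$$

and write $r_n(c)=c\min\{\psi^{-1}(c\kappa_n),s^{1/2}\}$. The following is our main result.

THEOREM 2 (LOWER BOUND FOR ALL DESIGN-FREE PRIORS). *Assume* (3). *There is $c>0$, depending only on the model, such that for every $\alpha\in(0,1]$ and every sequence of design-free priors,*

$$\liminf_{n\to\infty}\ \sup_{(X,\beta_0)\in\mathcal C_n}\mathbb E_0\Pi_\alpha\{d_-(\beta,\beta_0)>r_n(c)\mid Y\}\ge\frac12 .$$

*The same holds for priors depending on $X$ that have, on $\{\|\beta\|_2\le s^{1/2}\}$, a density $e^{o(s\log p)}$ with respect to a design-free prior, uniformly in $X$ and $\beta$.*

The proof compares two distant coefficient vectors that have the same linear predictors on about 99% of the rows. A few rows of high leverage distinguish them and make the design well conditioned. If $\psi$ grows slowly, these rows contribute only a small fraction of $s\log p$ to the log-likelihood ratio. The truth also contains weak signals at locations that cannot be identified. The remaining rows are arranged so that the wrong vector reproduces the effect of these signals. This gives it an advantage of order $s\log p$, and a single prior cannot offset the advantage in both directions.

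THEOREM 3 (EXACT RATE AND DICHOTOMY). *Assume* (3)*, and consider contraction uniformly over $\mathcal C_n$. There are constants $c,C>0$ with the following properties.*

(i) *Some design-free prior gives contraction in $d_+$ with radius $r_n(C)$. None gives contraction in $d_-$ with radius $r_n(c)$.*

(ii) *Some prior depending on $X$, but not on $s$ or $Y$, gives contraction in $d_+$ with radius $C\kappa_n^{1/2}$. No estimator has $d_-$-error at most $c\kappa_n^{1/2}$ with probability tending to one uniformly.*

(iii) *A design-free prior attains the minimax rate $\kappa_n^{1/2}$ if and only if $\liminf_{t\to\infty}D(t)/t^2>0$.*

## 4. APPLICATIONS

### 4.1. *Examples of the prior*

Throughout this section we assume (3) and $(X,\beta_0)\in\mathcal C_n$. By (2), $\|\beta_0\|_2\le3$ for large $n$.

*Example* 1 (*Spike and slab*). Draw a size $k$ with probability proportional to $p^{-k}$, a support uniformly given its size, and independent standard normal or Laplace coefficients on that support. The vectors with the support of $\beta_0$ and $\|\beta-\beta_0\|_\infty\le n^{-2}$ have prior mass at least $p^{-Cs}$. They satisfy $\|X(\beta-\beta_0)\|_\infty\le3/n$, so Assumption 1 holds. This prior is therefore rate-optimal among design-free priors, in the sense of Theorem 3(i), whenever $\psi^{-1}(C\kappa_n)\le s^{1/2}$.

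*Example* 2 (*Truncation by the design*). Condition the prior of Example 1 on $\|X\beta\|_\infty\le2$. This event contains the neighbourhood just described. It also contains $\beta=0$, which has mass at least $1/2$. Assumption 1 is preserved, and the last assertion of Theorem 1 gives the rate $\kappa_n^{1/2}$.

*Example* 3 (*Shrinkage priors and the g-prior*). Theorem 2 applies directly to horseshoe, nonlocal and hierarchical priors whose specification does not involve $X$. It also covers Example 1 with the slab $N\{0,n(X_S^{\mathrm T}X_S)^{-1}\}$ on the support $S$ and with sizes limited to $\bar s$, where $s\le\bar s=o(n/\log p)$. Indeed, Assumption 1 holds by (2), so the proof of Theorem 1 allows us to condition on $s_\beta\le Ks$. On this set, for $\|\beta\|_2\le s^{1/2}$, the density relative to the standard normal slab is $e^{O(s)}$.

### 4.2. *Examples of generalized linear models*

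Only the growth of $D(t)$ for $t\ge1$ has to be found.

*Example* 4 (*Binary regression*). If the success probability is $F(\eta)$, then $\mathrm{KL}(0,t)\asymp-\log\{1-F(t)\}$ and $\mathrm{KL}(0,-t)\asymp-\log F(-t)$. Hence $D$ grows quadratically for the probit link, linearly for the logit and complementary log-log links, and logarithmically for Cauchy and Student links.

*Example* 5 (*Logarithmic links*). Up to constant factors, $\mathrm{KL}(0,t)$ is $e^t-1-t$ for Poisson regression, $e^{-t}-1+t$ for gamma regression, and $(1-e^{-t})^2$ for inverse Gaussian regression. For negative binomial regression it grows linearly in both directions.

The table gives the resulting best $\ell_2$-rates for design-free priors in the regime (3). The minimax rate is $(s\log p/n)^{1/2}$ in every row.

| Model | $\psi(L)$, $L\ge1$ | Best design-free $\ell_2$-rate | Uniform consistency |
|---|---|---|---|
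| Gaussian linear, probit | $L^2$ | $(s\log p/n)^{1/2}$ | throughout (3) |
| Logistic, complementary log-log, Poisson, gamma, negative binomial | $L$ | $\min(s^{3/2}\log p/n,1)$ | if and only if $s^{3/2}\log p=o(n)$ |
| Cauchy and Student links | $\log(1+L)$ | $\min(s^{-1/2}e^{\Theta(\kappa_n)},1)$ | threshold at $\kappa_n\asymp\log s$ |
| Inverse Gaussian | $1$ | $1$ | nowhere in (3) |

*Remark* 1. The prior in Example 2 uses the bound on $\|X\beta_0\|_\infty$, but the gap in Theorem 3 is not merely the value of that information. In gamma regression, $\log Y_i$ follows a linear model whose errors have a known law with exponential tails. Under (2), the least-squares lasso applied to the centred logarithms has $\ell_2$-error of order $(s\log p/n)^{1/2}$ for every $s$-sparse $\beta_0$, by the argument of Bickel et al. (2009) and Bernstein's inequality. It uses no bound on the predictors, and it still has a better rate than every correctly specified posterior with a design-free prior.

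## 5. DISCUSSION

For four of the five models treated by Jeong and Ghosal (2021), their rates extend from $\kappa_n\to0$ to $\kappa_n=O(1)$ under the conditions of Theorem 1, and fail for every design-free prior in the regime (3). Tempering the likelihood by a fixed power does not help. The fifth model, probit regression, has no such barrier. Logit and probit links, often regarded as interchangeable, thus have polynomially different sample size requirements for uniform posterior consistency.

The lower bound is a worst-case statement over $\mathcal C_n$ and makes no claim about Gaussian random designs. It concerns the posterior distribution and does not exclude a better rate for a summary such as the posterior mean. We have not optimized the exponent in $p\ge n^7$, and we do not know whether the factor $\log^2n$ in the sparsity condition is needed.

## APPENDIX: PROOFS

### A.1. *Upper bounds*

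*Proof of Lemma* 1. Fix $i$, and put $r(\eta)=f_\eta(Y_i)/f_{\eta_{0i}}(Y_i)$ and $F_i(\eta)=[\{1+r(\eta)\}/2]^{1/2}$. By Jensen's inequality, $\mathbb E_0F_i(\eta)\le1$.

For $x>1$ and $\eta>\eta_{0i}$, the event $\{r(\eta)>x\}$ is a right half-line in $Y_i$ and has probability at most $1/x$. These half-lines are nested, so their union has probability at most $1/x$. The same holds for $\eta<\eta_{0i}$. Hence $\mathbb P_0(\sup r>x)\le2/x$, and $\mathbb E_0\sup F_i\le\mathbb E_0\sup r^{1/2}\le3$.

The log-likelihood is concave in $\xi(\eta)$, so $F_i$ is continuous and unimodal, possibly monotone. Its expected total variation is therefore at most $6$, and its expected variation on $(-\infty,\eta]$ is continuous in $\eta$. We can thus split $\mathbb R$ into at most $6n$ deterministic intervals, open on the left, on each of which the expected variation is at most $1/n$. On each such interval $I$, $\mathbb E_0\sup_IF_i\le1+1/n$.

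For a fixed support of size at most $k$, the intervals containing $X_1^{\mathrm T}\beta,\ldots,X_n^{\mathrm T}\beta$ are determined by at most $6n^2$ affine inequalities in at most $k$ variables. These have at most $(6n^2+1)^k$ patterns. Summing over supports and patterns and using independence gives

$$\mathbb E_0\sup_{s_\beta\le k}\prod_{i=1}^nF_i(X_i^{\mathrm T}\beta)\le p^k(6n^2+1)^k(1+1/n)^n\le e(7p^3)^k .$$

Since $2\log F_i(X_i^{\mathrm T}\beta)=\log\cosh\{G_i(\beta)/2\}-G_i(\beta)/2$, Markov's inequality proves the lemma. □

*Proof of Lemma* 2. On $|\eta|\le M$, the mean absolute deviation of $f_\eta$ is bounded away from zero and the variance is bounded. By the Paley–Zygmund inequality, there is $c_*>0$ such that, for $i\in I_0$, the indicators

$$\zeta_i^+=1\{Y_i\le\mu(\eta_{0i})-c_*\},\qquad\zeta_i^-=1\{Y_i\ge\mu(\eta_{0i})+c_*\}$$

have means at least $c_*$. We treat the indices with $u_i>0$ using $\zeta_i^+$. The others are treated in the same way using $\zeta_i^-$.

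Let $i\in I_0$, $u_i>0$ and $\zeta_i^+=1$. With $\Delta=\xi(\eta_{0i}+u_i)-\xi(\eta_{0i})$, we have

$$G_i\ge\mathrm{KL}(\eta_{0i},\eta_{0i}+u_i)+c_*\Delta .$$

If $u_i\le2M$, then $\Delta\gtrsim u_i$, so $\log\cosh(G_i/2)\gtrsim u_i^2\gtrsim\psi(u_i)$. If $u_i>2M$, then $\Delta\gtrsim1$, so $\log\cosh(G_i/2)\gtrsim G_i$. In this case also

$$\mathrm{KL}(0,\eta_{0i}+u_i)=\mathrm{KL}(0,\eta_{0i})+\mathrm{KL}(\eta_{0i},\eta_{0i}+u_i)+\{\mu(\eta_{0i})-\mu(0)\}\Delta\lesssim G_i,$$

and the left side is at least $D(u_i/2)\ge\psi(u_i/2)\ge\psi(u_i)/4$. As $\psi(u)/u^2$ is nonincreasing, both cases give

$$\log\cosh(G_i/2)\gtrsim\zeta_i^+(u_i)_+^2\,\psi(L)/L^2\qquad(i\in I_0).$$

It remains to show that, with probability tending to one, for all $\delta$ and $u=X\delta$,

$$\sum_{i\in I_0}\zeta_i^+(u_i)_+^2\ge c\sum_{i\in I_0}(u_i)_+^2-C\|\delta\|_1^2\log p\,\log^2n.\tag{A1}$$

By scaling, take $\|X\|_\infty\le1$ and $\|\delta\|_1=1$. Let $t$ range over $2^{-1},\ldots,2^{-\lceil\log_2n\rceil}$, and put $N_t=\lceil2t^{-2}\log(4n)\rceil$ and $H_t=N_t\log(2p)$. Average $N_t$ independent signed coordinate vectors, each with mean $\delta$. By Hoeffding's inequality, some realization $\delta'$ of this average satisfies $\|X(\delta'-\delta)\|_\infty\le t$. There are at most $e^{H_t}$ possible averages.

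For each average let $I'=\{i\in I_0:X_i^{\mathrm T}\delta'\ge2t\}$. Since $\mathbb E_0\exp(-\zeta_i^+)\le e^{-c_*/2}$, Markov's inequality and a union bound give

$$\sum_{i\in I'}\zeta_i^+\ge c_*|I'|/2-2H_t$$

for all $t$ and $\delta'$, outside an event of probability at most $\sum_te^{-H_t}=o(1)$. Consequently, for every $\delta$ and $t$,

$$\sum_{i\in I_0}\zeta_i^+1(u_i\ge t)\ge\frac{c_*}2\sum_{i\in I_0}1(u_i\ge3t)-2H_t .$$

Multiply by $t^2$ and sum over $t$. For $|u|\le1$ we have $\sum_tt^21(u\ge t)\le4u_+^2/3$ and $\sum_tt^21(u\ge3t)\ge u_+^2/36-n^{-2}$. Also $\sum_tt^2H_t\lesssim\log p\,\log^2n$. This proves (A1). □

We shall twice use the following standard evidence bound (cf. Ghosal and van der Vaart, 2007). Let $\rho$ be a nonrandom probability measure concentrated on vectors $\beta$ for which $G(\beta)$ has mean and variance at most $r$. Then $\int G\,d\rho$ has mean and variance at most $r$, so Jensen's and Chebyshev's inequalities give

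$$\mathbb P_0\Big(\int e^{-\alpha G}d\rho<e^{-2\alpha r}\Big)\le1/r.\tag{A2}$$

*Proof of Theorem* 1. By (A2) and Assumption 1, $\int e^{-\alpha G}d\Pi\ge p^{-3As}$ with probability tending to one. Since $\mathbb E_0e^{-\alpha G(\beta)}\le1$, the expected posterior mass of $\{s_\beta>(K-1)s\}$ is at most $Ap^{-As}+o(1)$. The expected posterior mass of $\{G(\beta)>4As\log p/\alpha\}$ is at most $p^{-As}+o(1)$.

Take $\beta\ne\beta_0$ outside these two sets, and put $\delta=\beta-\beta_0$ and $L=M(Ks)^{1/2}\|\delta\|_2$. Then $s_\delta\le Ks$, and $L$ bounds both $\|X\delta\|_\infty$ and $d_+(\beta,\beta_0)$. On the events of Lemmas 1 and 2,

$$s\log p\gtrsim\frac{\psi(L)}{L^2}\big(cn\phi^2-CKs\log p\,\log^2n\big)\|\delta\|_2^2\gtrsim\frac{n\phi^2}s\,\psi(L).$$

This proves the first assertion. If $\|X\beta\|_\infty\le M$, apply Lemma 2 with $L=2M$ instead, which gives $n\phi^2\|\delta\|_2^2\lesssim s\log p$. □

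### A.2. *Designs for the lower bound*

From now on (3) holds, $n$ is large, and constants depend only on the model. Conditions (3) imply $s\to\infty$. Choose $\eta_*\in(0,1]$ and $C_1>0$ such that

$$\int f_\eta^2/f_{\eta'}\le\exp\{C_1(\eta-\eta')^2\}\qquad(|\eta|,|\eta'|\le\eta_*).\tag{A3}$$

This is possible because the logarithm of the integral is $b(2\theta-\theta')-2b(\theta)+b(\theta')$, where $\theta=\xi(\eta)$ and $\theta'=\xi(\eta')$. Put

$$k=\lfloor s/2\rfloor,\qquad t^2=\frac{\log p}{56C_1n},\qquad\tau=tk^{1/2},\qquad R=n\tau^2 .$$

Then $R\asymp s\log p$, $kt\asymp\kappa_n^{1/2}$, $nt\to\infty$ and $\tau^2\log n\to0$. Let $L$ be any sequence with

$$1\le L\le\eta_*(k/2)^{1/2},\qquad\psi(L)=O(\kappa_n).\tag{A4}$$

Take disjoint sets of columns $B_0,B_1$, each of size $k$, and $S_1,\ldots,S_k$, each of size $\lceil p/n\rceil$. Let $W=\{W_1,\ldots,W_k\}$, where the $W_l$ are independent and uniform on $S_l$. Writing $1_B$ for the indicator vector of $B$, define the candidate truths

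$$\beta^{j,W}=(L/k)1_{B_j}+t1_W\qquad(j=0,1).$$

Put $j'=1-j$, $e_j=k^{-1/2}1_{B_j}$ and $e=(e_0+e_1)/2^{1/2}$. Let $P$ be the orthogonal projection onto $\{e_0,e_1\}^\perp$. The design $X^{j,W}$ has three blocks of rows $X^{(1)},X^{(2)},X^{(3)}$, with responses $Y^{(1)},Y^{(2)},Y^{(3)}$. Their sizes are $n_1=n-n_2-n_3$, a number $n_2=o(n)$ defined below, and $n_3=\lceil n/100\rceil$.

We use the matrix deviation inequality of Liaw et al. (2017). If $Z$ has $N$ rows of independent random signs, $T$ is a bounded set and $g$ is a standard normal vector, then

$$\mathbb E\sup_{x\in T}\big|\|Zx\|_2-N^{1/2}\|x\|_2\big|\le C\,\mathbb E\sup_{x\in T}|g^{\mathrm T}x|$$

for an absolute constant $C$.

*First block.* The rows are $Pz_i+e$, where the $z_i$ are independent vectors of random signs. The entries are bounded by $3$. Multiplying each row by an independent sign shows that $\|X^{(1)}\delta\|_2=\|Z(P\delta,e^{\mathrm T}\delta)\|_2$ for an $n_1\times(p+1)$ matrix $Z$ of independent signs. Since $\|(P\delta,e^{\mathrm T}\delta)\|_1\le3\|\delta\|_1$, the deviation inequality for the $\ell_1$-ball gives, with probability at least $1/2$,

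$$\Big|\|X^{(1)}\delta\|_2-n_1^{1/2}\{\|P\delta\|_2^2+(e^{\mathrm T}\delta)^2\}^{1/2}\Big|\le C_0(\log p)^{1/2}\|\delta\|_1\quad\text{for all }\delta.\tag{A5}$$

This determines the constant $C_0$ in (2).

Call $W$ good if $t\|X^{(1)}1_W\|_\infty\le\eta_*/2$. By Hoeffding's inequality, each fixed $W$ fails to be good with probability at most $2n\exp\{-\eta_*^2/(8\tau^2)\}=o(1)$. We may therefore fix a matrix $X^{(1)}$, the same for all $j$ and $W$, for which (A5) holds and a fraction $1-o(1)$ of the sets $W$ are good. The true predictors in this block are

$$L(2k)^{-1/2}+t(X^{(1)}1_W)_i.\tag{A6}$$

They do not depend on $j$, and for good $W$ they lie in $[-\eta_*,\eta_*]$.

*Second block.* Let $a$ minimize $D(a)/a^2$ over $[1,L]$, and choose $\sigma\in\{-1,1\}$ with $\mathrm{KL}(0,\sigma a)=D(a)$. As $D(x)\asymp x^2$ on $(0,1]$, we have $D(a)/a^2\lesssim\psi(L)/L^2$. Take $n_2=\lceil4nL^2/(ka^2)\rceil$ copies of the row $\{\sigma a/(2L)\}1_{B_{j'}}$. The true predictors are zero. Moreover $n_2\ge4n/k\to\infty$ and

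$$n_2\lesssim n_2D(a)\lesssim R\,\psi(L)/\kappa_n=o(n),\qquad\|X^{(2)}\delta\|_2^2=\{1+o(1)\}\,n(e_{j'}^{\mathrm T}\delta)^2.\tag{A7}$$

*Third block.* If $L\le kt$, set $X^{(3)}=0$. Otherwise fix an $n_3\times k$ sign matrix $\Xi$ such that, for all $v\in\mathbb R^k$,

$$\|\Xi v\|_2\le2n_3^{1/2}\|v\|_2,\qquad\|\Xi v\|_1\ge n_3\|v\|_2/2,\qquad t\|\Xi\mathbf 1\|_\infty\le1,\tag{A8}$$

where $\mathbf 1$ is the vector of ones. Since $k=o(n)$, a random sign matrix has these properties with probability tending to one. The first follows from the deviation inequality and the third from Hoeffding's inequality. For the second, Khintchine's inequality gives $\mathbb E\|\Xi v\|_1\ge n_3/3^{1/2}$ for unit $v$. Symmetrization and contraction bound the expected supremum of $|\|\Xi v\|_1-\mathbb E\|\Xi v\|_1|$ over unit $v$ by $4(n_3k)^{1/2}$.

Define the block by

$$X^{(3)}\beta=\Xi h(\beta),\qquad h(\beta)=\beta_W+(t/L)(1_{B_{j'}}^{\mathrm T}\beta)\mathbf 1 .$$

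At the truth $h=t\mathbf 1$. By (A8), the entries and the true predictors are bounded by $1$. Since $kt<L$, we have $\|h(\delta)\|_2\le2\|\delta\|_2$, and hence $\|X^{(3)}\delta\|_2^2\le16n_3\|\delta\|_2^2$.

The quadratic form $\|P\delta\|_2^2+(e^{\mathrm T}\delta)^2+(e_{j'}^{\mathrm T}\delta)^2$ has eigenvalues $1$ and $1\pm2^{-1/2}$. Also $n_1/n\to0.99$, $0.99(1-2^{-1/2})>1/4$ and $1+2^{-1/2}+0.16<4$. Together with (A5) and (A7), this proves (2). Thus $(X^{j,W},\beta^{j,W})\in\mathcal C_n$ for both $j$ and every good $W$.

Below, $\mathbb P$ and $\mathbb E$ refer to drawing $W$ and then the responses under $(X^{j,W},\beta^{j,W})$. By (A6), the law of $(W,Y^{(1)})$ is the same for both $j$. The next lemma says that the first block does not reveal $W$, even approximately.

LEMMA A1. *Let $J$ be a random set of at most $n^3$ columns that is conditionally independent of $W$ given $Y^{(1)}$. Then, for every integer $1\le r\le k$,*

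$$\mathbb P(W\text{ good},\ |J\cap W|\ge r)\le p^{-r/28}.$$

*Proof.* Fix $T\subset\{1,\ldots,k\}$ of size $r$, and write $W_T=\{W_l:l\in T\}$. Define a law $\mathbb Q$ by deleting the contribution of $W_T$ from (A6) and then clipping the predictors to $[-\eta_*,\eta_*]$. Keep the law of $W$ and the law of $J$ given $Y^{(1)}$ unchanged. Under $\mathbb Q$, the sets $J$ and $W_T$ are independent, so $\mathbb Q(W_T\subset J)\le(n^4/p)^r$.

For good $W$, clipping does not increase the distance to the true predictors. By (A5) and $k\log p=o(n)$, the squared distance between the two predictor vectors is at most $t^2\|X^{(1)}1_{W_T}\|_2^2\le4nrt^2$. By (A3), the second moment of $d\mathbb P/d\mathbb Q$ under $\mathbb Q$, given a good $W$, is then at most $p^{r/14}$. The Cauchy–Schwarz inequality yields

$$\mathbb P(W\text{ good},\ W_T\subset J)\le(n^4p^{-13/14})^{r/2}.$$

Sum over the at most $n^r$ sets $T$ and use $n^6\le p^{12/14}$. □

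For $\|\beta\|_2\le s^{1/2}$ let $J(\beta)=\{l:|\beta_l|>1/n\}$, and otherwise let $J(\beta)$ be empty. Then $|J(\beta)|\le n^3$. For a fixed $\varepsilon\in(0,1/8]$ define

$$U_j=\{\beta:\|\beta\|_2\le s^{1/2},\ |1_{B_j}^{\mathrm T}\beta-L|\le\varepsilon L,\ |1_{B_{j'}}^{\mathrm T}\beta|\le\varepsilon L\}.$$

The $\ell_1$-norm of any $s$ coordinates of $\beta-\beta^{j,W}$ is at most $d_-(\beta,\beta^{j,W})$, and so is $\|\beta-\beta^{j,W}\|_2$. Since $\|\beta^{j,W}\|_2\le2$, it follows that

$$\{\beta:d_-(\beta,\beta^{j,W})\le\varepsilon L\}\subset U_j.\tag{A9}$$

LEMMA A2. *If $L\le kt$, every estimator $\hat\beta$, possibly randomized and depending on the design, satisfies $\mathbb P\{d_-(\hat\beta,\beta^{0,W})\le L/8\}\to0$.*

*Proof.* In this case the design does not depend on $W$, and the predictors in the last two blocks are zero. Thus $\hat\beta$ is conditionally independent of $W$ given $Y^{(1)}$. On the stated event, $\|\hat\beta\|_2\le s^{1/2}$ and $\|\hat\beta_W-t\mathbf 1\|_1\le kt/8$, so $J(\hat\beta)$ meets $W$. Apply Lemma A1 with $r=1$. □

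### A.3. *Lower bound and exact rate*

*Proof of Theorem* 2. Take

$$L=\min\{\psi^{-1}(\varepsilon^2\kappa_n),\ \eta_*(k/2)^{1/2}\},$$

where $\varepsilon\le1/8$ is chosen below. The constants $c_1,c_2,C$ in this proof do not depend on $\varepsilon$. Condition (A4) holds, with $\psi(L)\le\varepsilon^2\kappa_n$, and $\varepsilon L\ge r_n(c)$ for $c=\min(\varepsilon^2,\varepsilon\eta_*/3)$.

If $L\le kt$, apply Lemma A2 to a draw from the posterior and select a good $W$. We may therefore assume $L>kt$. By (A9), and since $W$ is good with probability tending to one, it suffices to find $j$ with

$$\mathbb E\,\Pi_\alpha(U_j\mid Y)\le1/2+o(1).\tag{A10}$$

This is immediate if $U_0$ or $U_1$ has prior mass zero, so suppose that both have positive mass.

Let $f^{(1)}(\beta)$ be the likelihood of the first block, and define

$$N_j=\int_{U_j}f^{(1)}(\beta)^\alpha\,\Pi(d\beta),\qquad\rho_j(d\beta)=N_j^{-1}1_{U_j}(\beta)f^{(1)}(\beta)^\alpha\,\Pi(d\beta).$$

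Because the prior is design-free, $N_0,N_1,\rho_0,\rho_1$ are the same functions of $Y^{(1)}$ for all the designs $X^{j,W}$. The law of $Y^{(1)}$ does not depend on $j$. We can thus fix $j$ such that

$$\mathbb P(N_j\le N_{j'})\ge1/2.\tag{A11}$$

Let $\Lambda_2(\beta)$ and $\Lambda_3(\beta)$ be the likelihood ratios of the last two blocks relative to the truth. Then

$$\Pi_\alpha(U_j\mid Y)\le\frac{\Pi_\alpha(U_j\mid Y)}{\Pi_\alpha(U_{j'}\mid Y)}=\frac{N_j}{N_{j'}}\cdot\frac{\int(\Lambda_2\Lambda_3)^\alpha d\rho_j}{\int(\Lambda_2\Lambda_3)^\alpha d\rho_{j'}}.\tag{A12}$$

Given $W$, the three blocks of responses are independent. We bound the two integrals in turn, writing $v(\beta)=h(\beta)-t\mathbf 1$.

*Step* 1: *a test on the third block.* Let $m(\eta)$ be the mean of $\tanh Y$ under $f_\eta$. Its derivative $\xi'(\eta)\operatorname{cov}_\eta(Y,\tanh Y)$ is positive and continuous. Hence, for $|\eta|\le1$, the difference $m(\eta+u)-m(\eta)$ has the sign of $u$ and absolute value at least a constant times $\min(|u|,1)$. Define $V\in\mathbb R^k$ by

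$$V=\Xi^{\mathrm T}\big[\tanh Y_i^{(3)}-m\{t(\Xi\mathbf 1)_i\}\big]_{i\le n_3}.$$

Let $\beta$ be such that $v=v(\beta)$ has $\|v\|_2\ge\tau/2$, and put $w=\Xi v/\|v\|_2$. If the responses are generated by $\beta$, the mean of $v^{\mathrm T}V/\|v\|_2$ is at least a constant times

$$\sum_i|w_i|\min(\tau|w_i|/2,1)\ge\frac\tau8\sum_{i:|w_i|\ge1/4}|w_i|\ge\frac{\tau n_3}{32},$$

by (A8). Choose $c_2>0$ so that this mean is at least $2c_2n\tau$, and let $\mathcal E=\{\|V\|_2\le c_2n\tau\}$. As $\|w\|_2^2\le4n_3$, Hoeffding's inequality gives $c_1>0$ such that

$$\mathbb P_\beta(\mathcal E)\le e^{-c_1R}\quad\text{whenever }\|v(\beta)\|_2\ge\tau/2.\tag{A13}$$

Under the truth, $\mathbb E\|V\|_2^2\le kn$, so $\mathbb P(\mathcal E^c)\le k/(c_2^2R)\to0$. Decrease $c_1$ if necessary so that $p^{-k/56}\le e^{-c_1R}$.

*Step* 2: *the numerator.* Let $\beta\in U_j$ with $|J(\beta)\cap W|<k/2$. At least $k/2$ coordinates of $v(\beta)$ have absolute value at least $t-1/n-\varepsilon t\ge3t/4$. Hence $\|v(\beta)\|_2\ge\tau/2$.

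For every fixed $\beta$, Jensen's inequality gives $\mathbb E\{(\Lambda_2\Lambda_3)^\alpha1_{\mathcal E}\mid W,Y^{(1)}\}\le\mathbb P_\beta(\mathcal E)^\alpha$. Bound the right side by (A13) when $|J(\beta)\cap W|<k/2$, and by one otherwise. Lemma A1, applied to $J(\beta)$ for a draw $\beta$ from $\rho_j$, then gives

$$\mathbb E\Big\{1(W\text{ good})\,1_{\mathcal E}\int(\Lambda_2\Lambda_3)^\alpha d\rho_j\Big\}\le e^{-\alpha c_1R}+p^{-k/56}\le2e^{-\alpha c_1R}.$$

Therefore, with probability tending to one,

$$\int(\Lambda_2\Lambda_3)^\alpha d\rho_j\le e^{-\alpha c_1R/2}.\tag{A14}$$

*Step* 3: *the denominator.* For $\beta\in U_{j'}$, the common predictor $\eta$ of the second block lies between $0$ and $\sigma a$. Unimodality gives $f_\eta(y)\ge\min\{f_0(y),f_{\sigma a}(y)\}$. With $\Delta=\xi(\sigma a)-\xi(0)$,

$$\log\{f_0(y)/f_{\sigma a}(y)\}=D(a)-\{y-\mu(0)\}\Delta .$$

The divergence is convex in the natural parameter and $a\ge1$, so $|\Delta|\lesssim D(a)$. By the law of large numbers and (A7), with probability tending to one,

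$$\sup_{\beta\in U_{j'}}\{-\log\Lambda_2(\beta)\}\lesssim D(a)\sum_{i\le n_2}\{1+|Y_i^{(2)}-\mu(0)|\}\lesssim n_2D(a)\lesssim\varepsilon^2R.\tag{A15}$$

Now let $U'=\{\beta\in U_{j'}:J(\beta)\cap W=\varnothing\}$. By Lemma A1 with $r=1$ and Markov's inequality, $\rho_{j'}(U')\ge1/2$ with probability tending to one. We have

$$v(\beta)=\beta_W+t\,(1_{B_{j'}}^{\mathrm T}\beta/L-1)\mathbf 1 .$$

For $\beta\in U'$ this gives $\|v(\beta)\|_2\le k^{1/2}/n+\varepsilon\tau\le2\varepsilon\tau$ and, by (A8), $\|\Xi v(\beta)\|_\infty\le k/n+\varepsilon\le1$. All predictors in the third block thus lie in $[-2,2]$. The mean and variance of $-\log\Lambda_3(\beta)$ are therefore at most a constant times $\|\Xi v(\beta)\|_2^2\lesssim\varepsilon^2R$.

Conditionally on $(W,Y^{(1)})$, apply (A2) to the third block and the normalized restriction of $\rho_{j'}$ to $U'$. Together with (A15), this shows that with probability tending to one,

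$$\int(\Lambda_2\Lambda_3)^\alpha d\rho_{j'}\ge\tfrac12e^{-\alpha C\varepsilon^2R}.\tag{A16}$$

*Step* 4: *conclusion.* Choose $\varepsilon$ with $C\varepsilon^2\le c_1/4$. By (A12), (A14) and (A16), with probability tending to one,

$$\Pi_\alpha(U_j\mid Y)\le2e^{-\alpha c_1R/4}N_j/N_{j'} .$$

Now (A11) gives (A10).

For the last assertion, construct $N_j$ and $\rho_j$ from the design-free reference prior. Both $U_0$ and $U_1$ lie in $\{\|\beta\|_2\le s^{1/2}\}$, so the odds in (A12) change by a factor $e^{o(R)}$, which does not affect the conclusion. Lemma A2 already allows dependence on the design. □

*Proof of Theorem* 3. On $\mathcal C_n$, with $M=3$, every row belongs to $I_0$, and (2) gives $\phi(Ks)\ge1/3$ for large $n$.

For (i), use the prior of Example 1 and Theorem 1 if $\psi^{-1}(C\kappa_n)\le s^{1/2}$. Otherwise use the point mass at zero, since $d_+(0,\beta_0)\le3s^{1/2}$. The negative assertion is Theorem 2.

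For (ii), the upper bound is Example 2. The choice $L=kt\asymp\kappa_n^{1/2}$ satisfies (A4), because $\tau\to0$ and $\psi(L)\lesssim L^2$. Lemma A2 then gives the lower bound.

For (iii), if $\liminf D(t)/t^2>0$, then $\psi(L)\asymp L^2$ and (i) gives the rate $\kappa_n^{1/2}$. Otherwise $\psi(L)/L^2\to0$, so $\psi^{-1}(c\kappa_n)/\kappa_n^{1/2}\to\infty$. Also $s/\kappa_n\to\infty$ by (3). Hence $r_n(c)/\kappa_n^{1/2}\to\infty$, and Theorem 2 excludes the minimax rate. □
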